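\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pd}{\varphi_\dagger}
\newcommand{\pk}{\varphi_{K_F}}
\newcommand{\est}{\hat{\varphi}_{\alpha,\rho}}

\title{Fairness penalty in Instrumental Regression:\\
a short proof and a correction of the consistency theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental variable estimator can be made approximately fair by adding a
fairness penalty to its Tikhonov criterion. The main theorem of Centorrino,
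Florens and Loubes states that the resulting estimator approaches the best fair
solution of the structural equation with squared error
$O(\alpha^\beta+\rho^{-2}+(\alpha\delta_n)^{-1})$. Under its printed assumptions
this statement is false, even for statistical parity. We prove a corrected
statement, with the same estimator, target and rate, from one identity and two
elementary inequalities. When the fairness operator has closed range, the
argument gives a necessary and sufficient condition for the rate, and so proves
it in every such case in which it is true. For a general fairness operator, the
same identity gives the rate whenever the intermediate estimates of the original
proof are valid.
\end{abstract}

\section{Introduction}

Scores learned from past decisions tend to reproduce the disparities in those
decisions. A common remedy is to penalize, during estimation, the dependence of
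the score on a sensitive attribute. In econometrics the regressors are often
endogenous as well, and the score is then identified only through an ill-posed
equation. We refer to \cite{newey,hall,darolles} for nonparametric instrumental
regression and to \cite{engl} for its regularization theory.

Centorrino, Florens and Loubes \cite{cfl} brought these two questions together.
In their model
\[
Y=\pd(X)+U,\qquad E[U\mid W]=0,\qquad X=(Z,S),
\]
the variable $S$ is sensitive and $W$ is an instrument. The score solves a
linear equation $K\pd=r$, and a function $\varphi$ is called fair when
$F\varphi=0$ for a given linear operator $F$. Their estimator carries a Tikhonov
penalty of weight $\alpha$ and a fairness penalty of weight $\rho$. Their main
result \cite[Theorem 4.5]{cfl} bounds its distance to the fair least squares
solution $\pk$:
\begin{equation}\label{eq:claim}
\|\est-\pk\|^2=O\Big(\alpha^\beta+\frac1{\rho^2}+\frac1{\alpha\delta_n}\Big).
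\end{equation}
Here $\beta$ measures smoothness and $1/\delta_n$ is the squared noise level.
Their proof, the only one we know of, splits the error into four terms. It
compares the resolvents of two non-self-adjoint operators and diagonalizes a
third operator built from $(K^*K)^{-1/2}$.

Our purpose is to give a simpler proof. We cannot prove the theorem exactly as
printed, because it is false: Section~\ref{sec:illustration} gives an
instrumental model which meets all its assumptions and whose error decays no
faster than logarithmically. The reason is that $\pk$ can be much rougher than
$\pd$. What we prove, for $F$ with closed range, is that the estimator equals the
ordinary Tikhonov approximation of $\pk$, up to noise and a remainder
$O(\alpha+1/\rho)$. This yields \eqref{eq:claim} under a smoothness condition
which is also necessary (Theorem~\ref{thm:main}). Operators without closed range
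are treated in Proposition~\ref{prop:general}. No result of \cite{cfl} is used.

Several ingredients are classical. Obtaining the order $1/\rho$ from a Lagrange
multiplier is the standard analysis of quadratic penalties; see
\cite{polyak,bertsekas}, and \cite{vanloan} for least squares. Two-parameter
regularization of constrained problems in Hilbert space has been studied by
Shafiev and coauthors \cite{arkharov,shafiev}, and Tikhonov regularization under
exact constraints in \cite{neubauer,grasmair}. Turning a range inclusion into a
norm bound is the argument of Douglas \cite{douglas}, and the existence of $\pk$
is an instance of compatibility in the sense of \cite{corach}. The step which
shortens the proof is inequality \eqref{eq:J} below, which controls the fairness
penalty uniformly in both parameters.

\section{Examples of fairness operators}

The fairness operators in the worked examples of \cite{cfl} all have closed
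range.

\subsection{Linear IV model}
When $\varphi(X)$ is linear in $X$, the unknown is a vector of coefficients. Both
$K$ and $F$ are then matrices, and every range is closed.

\subsection{Nonparametric IV model}
Here $K\varphi=E[\varphi(X)\mid W]$ and $r=E[Y\mid W]$. \emph{Statistical parity}
asks that the mean score be the same in all groups. It is described by
\[
F\varphi=E[\varphi(X)\mid S]-E[\varphi(X)].
\]
\emph{Irrelevance in prediction} asks that the score not depend on $S$. It is
described by $F\varphi=\varphi-E[\varphi(X)\mid Z]$ or, when $S$ is binary and
$\varphi=\varphi_0(Z)+\varphi_1(Z)S$, by
$F(\varphi_0,\varphi_1)=(0,\varphi_1)$ on $L^2(Z)\times L^2(Z)$. These three
operators are orthogonal projections, so their ranges are closed.

\section{The inverse problem}

Let $\cE$ be a real Hilbert space, and let $K$ and $F$ be bounded operators from
$\cE$ into Hilbert spaces. We write $\cR(\cdot)$ for the range of an operator and
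set
\[
A=K^*K,\qquad B=F^*F,\qquad R_\alpha=(\alpha\Id+A)^{-1}.
\]
The kernel of $F$ is denoted by $\cN$, and $P$, $P^\perp$ are the orthogonal
projections onto $\cN$, $\cN^\perp$. Throughout, $0<\alpha\le1$ and $\rho\ge1$.

We observe $\hat r=r+U_n$, where $\|U_n\|^2=O(1/\delta_n)$ and
$\delta_n\to\infty$.\footnote{The noise level is introduced in \cite{cfl} as
$O(\delta_n)$, but the statements and proofs there use $O(1/\delta_n)$. All our
references are to the arXiv version of February 2022.} The first three
assumptions of \cite{cfl} are the following.
\begin{itemize}
\item \textbf{[A1]} $r=K\pd$ for some $\pd\in\cE$.
\item \textbf{[A2]} $A$ is injective.
\item \textbf{[A3]} $\pd\in\cR(A^{\beta/2})$ for some $0<\beta\le2$.
\end{itemize}
We need two standard facts. Since $\alpha^{1-\beta/2}t^{\beta/2}\le\alpha+t$ for
$t\ge0$,
\begin{equation}\label{eq:source}
\|\alpha R_\alpha\varphi\|^2=O(\alpha^\beta)
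\qquad\text{for each }\varphi\in\cR(A^{\beta/2}).
\end{equation}
Since $H^2\le\|H\|H$ for any nonnegative self-adjoint $H$, we have, with
$k=1+\|K\|^2$,
\begin{equation}\label{eq:positive}
\|(\alpha\Id+A)x\|^2\le k\,\langle(\alpha\Id+A)x,x\rangle
\qquad\text{for all }x\in\cE.
\end{equation}
This also holds for $\alpha=0$.

\section{Fair IV approximation}

\subsection{The fair least squares solution}

\begin{definition}
The fair solution $\pk$ is the minimizer of $\|r-K\varphi\|$ over
$\varphi\in\cN$. Equivalently, $\pk\in\cN$ and $K^*(r-K\pk)\in\cN^\perp$.
\end{definition}

By [A2] there is at most one such function. Of the next two conditions, the first
is taken from \cite{cfl} and the second is added here.
\begin{itemize}
\item \textbf{[A4]} $\cR(B)\subset\cR(A)$.
\item \textbf{[B1]} $F$ has closed range.
\end{itemize}
Under [B1] we have $\cR(B)=\cN^\perp$. By [A2] and [A4], the closed operator
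$A^{-1}$ is then defined on all of $\cN^\perp$. By the closed graph theorem it is
bounded there, with norm $c$, say. As $\|R_\alpha A\|\le1$, it follows that
\begin{equation}\label{eq:c}
\|P^\perp R_\alpha\|=\|R_\alpha P^\perp\|=\|R_\alpha A\,A^{-1}P^\perp\|\le c.
\end{equation}
The existence of $\pk$ is taken for granted in \cite{cfl}. We check it for
completeness.

\begin{proposition}\label{prop:exist}
Under [A1], [A2], [A4] and [B1], the fair solution exists, and there is a
multiplier $\mu\in\cE$ such that
\begin{equation}\label{eq:mult}
K^*r-A\pk=B\mu.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:positive} with $\alpha=0$, we have
$\langle y,A^{-1}y\rangle\ge\|y\|^2/k$ for $y\in\cN^\perp$. Thus $P^\perp A^{-1}$
is bounded and coercive on $\cN^\perp$, hence invertible there. Choose
$y\in\cN^\perp$ with $P^\perp A^{-1}y=P^\perp\pd$. Then $\pk=\pd-A^{-1}y$ lies in
$\cN$, and $K^*r-A\pk=y\in\cN^\perp=\cR(B)$.
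\end{proof}

\subsection{Approximate fairness}

The penalized estimator is
\[
\est=\arg\min_{\varphi\in\cE}
\big(\|\hat r-K\varphi\|^2+\alpha\|\varphi\|^2+\rho\|F\varphi\|^2\big)
=M^{-1}K^*\hat r,\qquad M=\alpha\Id+A+\rho B.
\]
In \cite{cfl} the rate \eqref{eq:claim} is asserted under [A1]--[A4] and two more
conditions.
\begin{itemize}
\item \textbf{[A5]} $\cR(B)\subset\cR(A^{1/2})$.
\item \textbf{[A6]} $BP^\perp\pd\in\cR(A^{(\gamma+1)/2})$ for some
$\gamma\ge\beta$.
\end{itemize}
Condition [A5] follows from [A4]. Condition [A6] is meant to make the unfair part
of $\pd$ smooth. However, the part which the estimator removes is $\pd-\pk$, and
in general this is not $P^\perp\pd$. We therefore replace [A6] by
\begin{itemize}
\item \textbf{[B2]} $\|\alpha R_\alpha(\pd-\pk)\|^2=O(\alpha^\beta)$.
\end{itemize}
This is a smoothness condition on one fixed function, and it does not involve
$\rho$. By \eqref{eq:source} it follows from the usual source condition
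$\pd-\pk\in\cR(A^{\beta/2})$.

\begin{theorem}[Consistency of the fair IV estimator]\label{thm:main}
Assume [A1]--[A4] and [B1]. For all $\alpha$, $\rho$ and $U_n$,
\begin{equation}\label{eq:expansion}
\|\est-\pk+\alpha R_\alpha\pk\|
\le\frac{\|U_n\|}{2\sqrt\alpha}
+ck\Big(\frac{\|\mu\|}{\rho}+c\,\alpha\|\pk\|\Big).
\end{equation}
Consequently, the bound
\begin{equation}\label{eq:rate}
\|\est-\pk\|^2\le C\Big(\alpha^\beta+\frac1{\rho^2}+\frac{\|U_n\|^2}{\alpha}\Big)
\end{equation}
holds with a constant $C$ independent of $\alpha$, $\rho$ and $U_n$ if and only
if [B2] holds. In particular, [B2] implies \eqref{eq:claim}.
\end{theorem}

No relation between $\alpha$ and $\rho$ is required. Under [B2], taking $\alpha$
of order $\delta_n^{-1/(\beta+1)}$ and any $\rho\ge\alpha^{-\beta/2}$ gives the
usual squared error $O(\delta_n^{-\beta/(\beta+1)})$. The bounds hold for each
realization of the noise, so the noise level may be understood almost surely, in
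probability or in mean square.

\begin{example}[Linear model, continued]
In finite dimension [A2] makes $A$ invertible. Then [A3], [A4], [B1] and [B2] all
hold with $\beta=2$, and nothing has to be added to the assumptions of
\cite{cfl}.
\end{example}

\begin{remark}\label{rem:sufficient}
Under the assumptions of the theorem, each of the following implies
$\pd-\pk\in\cR(A^{\beta/2})$, and hence [B2].
\begin{enumerate}
\item[(a)] $\cR(B)\subset\cR(A^{1+\beta/2})$. Indeed $\pd-\pk=A^{-1}B\mu$ by
\eqref{eq:mult}.
\item[(b)] $\pk=P\pd$. Indeed $\pd-\pk$ then lies in $\cN^\perp\subset\cR(A)$.
\item[(c)] $F$ has rank one, as for statistical parity with binary $S$, and
$A^{-1}BP^\perp\pd\in\cR(A^{\gamma/2})$ for some $\gamma\ge\beta$. Indeed, either
$\pd$ is fair and $\pk=\pd$, or $B\mu$ is a multiple of $BP^\perp\pd$.
\end{enumerate}
The source condition in (c) is [A6] with exponent $1+\gamma/2$ in place of
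$(\gamma+1)/2$. This is the form in which the proof in \cite{cfl} uses it.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=\alpha R_\alpha\pk$ and $J=\rho M^{-1}B=\Id-M^{-1}(\alpha\Id+A)$. From
$B\pk=0$ and \eqref{eq:mult} we get
\[
M(\est-\pk)=K^*U_n+B\mu-(\alpha\Id+A)b.
\]
Applying $M^{-1}$ gives the identity
\begin{equation}\label{eq:identity}
\est-\pk+b=M^{-1}K^*U_n+J\Big(\frac\mu\rho+b\Big).
\end{equation}

\noindent$\bullet$ \emph{The noise.} Let $v=M^{-1}K^*U_n$. Pairing $Mv=K^*U_n$
with $v$ yields
\begin{equation}\label{eq:noise}
\alpha\|v\|^2\le\langle U_n,Kv\rangle-\|Kv\|^2\le\tfrac14\|U_n\|^2.
\end{equation}

\noindent$\bullet$ \emph{The penalty.} Let $u\in\cE$, $x=Ju$ and
$z=(\alpha\Id+A)x$. The equation $Mx=\rho Bu$ reads $z=\rho B(u-x)$. Hence
$z\in\cN^\perp$ and $\langle z,u-x\rangle\ge0$. By \eqref{eq:positive},
\[
\|z\|^2\le k\langle z,x\rangle\le k\langle z,u\rangle\le k\|z\|\,\|P^\perp u\|.
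\]
Since $x=R_\alpha P^\perp z$, the bound \eqref{eq:c} gives
\begin{equation}\label{eq:J}
\|Ju\|\le ck\,\|P^\perp u\|.
\end{equation}

By \eqref{eq:c} we also have $\|P^\perp b\|\le c\,\alpha\|\pk\|$. Inserting
\eqref{eq:noise} and \eqref{eq:J} into \eqref{eq:identity} now proves
\eqref{eq:expansion}.

Finally, by [A3] and \eqref{eq:source}, condition [B2] is equivalent to
$\|b\|=O(\alpha^{\beta/2})$. If this holds, \eqref{eq:expansion} gives
\eqref{eq:rate}, because $\alpha\le\alpha^{\beta/2}$. Conversely,
\eqref{eq:expansion} and \eqref{eq:rate} with $U_n=0$ and $\rho=1/\alpha$ give
$\|b\|=O(\alpha^{\beta/2})$.
\end{proof}

\subsection{Fairness operators without closed range}

If $K$ is compact, [A4] and [B1] force $F$ to have finite rank, since
$P^\perp=A(A^{-1}P^\perp)$ is then compact. It is therefore natural to ask what
remains without [B1]. The rate can fail (Example~\ref{ex:range}), but
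identity \eqref{eq:identity} needs only the existence of a multiplier.

\begin{proposition}\label{prop:general}
Let $F$ be any bounded operator. Assume [A1]--[A3], that $\pk$ exists and
satisfies [B2], and that $(\Id+\rho R_\alpha B)^{-1}$ is bounded uniformly in
$\alpha$ and $\rho$. Then \eqref{eq:rate} holds if and only if \eqref{eq:mult}
has a solution $\mu$.
\end{proposition}

\begin{proof}
We have $(\Id+\rho R_\alpha B)^{-1}=\Id-J$, so $J$ is uniformly bounded. If $\mu$
exists, then \eqref{eq:identity}, \eqref{eq:noise} and
$\|b\|=O(\alpha^{\beta/2})$ give \eqref{eq:rate}.

Conversely, take $U_n=0$ and $\alpha=\rho^{-2/\beta}$, and let $\rho\to\infty$.
By \eqref{eq:rate} the vectors $\mu_\rho=\rho(\est-\pk)$ are bounded, and
\[
B\mu_\rho=K^*r-(\alpha\Id+A)\est\longrightarrow K^*r-A\pk.
\]
Any weak limit point of $\mu_\rho$ solves \eqref{eq:mult}.
\end{proof}

\begin{remark}
This proposition covers every case in which the steps of the original proof are
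valid. Write $L=A^{-1}B$ and $L_\alpha=R_\alpha B$, and let $\varphi_\rho$ solve
$(A+\rho B)\varphi_\rho=K^*r$. The argument in \cite{cfl} relies on three
estimates, uniform in $\alpha$ and $\rho$:
\[
\|(\Id+\rho L_\alpha)^{-1}\|=O(1),\qquad
\|\varphi_\rho-\pk\|=O(1/\rho),\qquad
\|\rho(L-L_\alpha)\varphi_\rho\|^2=O(\alpha^\beta).
\]
The first is the boundedness assumed above. It is not proved in \cite{cfl}, and
\eqref{eq:J} proves it under [B1]. The second produces a multiplier, namely a
weak limit point of $\rho(\varphi_\rho-\pk)$. The third gives [B2] as
$\rho\to\infty$, because
$\rho(L-L_\alpha)\varphi_\rho=\alpha R_\alpha(\pd-\varphi_\rho)$.
\end{remark}

\section{An illustration: failure of the printed statement}
\label{sec:illustration}

We now show that neither [B2] nor [B1] can be omitted, even when [A1]--[A6] all
hold. Let $(e_j)_{j\ge1}$ be the standard basis of $\cE=\ell^2$, and set
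\[
Ke_j=2^{-j/2}e_j,\qquad\text{so that } Ae_j=2^{-j}e_j,
\qquad\text{and}\qquad g=\sum_{j\ge1}\frac{e_j}{j}.
\]
In each example $r=K\pd$.

\begin{example}[A smooth score with a rough fair solution]\label{ex:rough}
Let $\pd=f=e_1-4e_2$, and let $F$ be the orthogonal projection onto the span of
$f$ and $Ag$. Then $B=P^\perp=F$, and $BP^\perp\pd=f$ lies in the range of every
power of $A$. Thus [A1]--[A6] and [B1] hold, with $\beta=2$ and with every
$\gamma\ge2$.

Let $h=\pd-\pk$. Since $Ah\in\cN^\perp$, we can write $h=sA^{-1}f+tg$ with real
$s$ and $t$. Since $P^\perp h=f$, we have $h\ne0$ and
$\langle h,Ag\rangle=\langle f,Ag\rangle=0$. If $t$ were zero, this would give
$0=s\langle f,g\rangle=-s$, and so $h=0$. Hence $t\neq0$, and the $j$-th
coordinate of $\pk$ is $-t/j$ for $j\ge3$. For $\alpha=2^{-m}$ with $m\ge3$, it
follows that
\[
\|\alpha R_\alpha\pk\|^2\ge\frac{t^2}{4}\sum_{j\ge m}\frac1{j^2}
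\ge\frac{t^2}{4m}.
\]
Take $\rho=2^m$ and $\delta_n=8^m$, which is the tuning recommended in
\cite{cfl}. The right-hand side of \eqref{eq:expansion} is $O(2^{-m})$, so
\[
\|\est-\pk\|^2\ge\frac{t^2}{5m}\qquad\text{for all large }m,
\]
whereas \eqref{eq:claim} predicts $O(4^{-m})$. As $\gamma$ is arbitrary, no
change of exponent in [A6] repairs the statement.
\end{example}

\begin{example}[The same failure under statistical parity]
Let $X=(Z,S)$ be uniform on $[0,1]\times\{1,2,3\}$. Products of cosines in $Z$
with functions of $S$ provide a uniformly bounded orthonormal basis $(u_j)$ of
the centered functions of $X$, in which $u_1,u_2$ span the centered functions of
$S$.

Let $H$ be the span of $e_1,e_2,Ag$. Choose an orthogonal map $V$ of $\ell^2$
which is the identity on $H^\perp$ and sends the span of $f,Ag$ onto that of
$e_1,e_2$. The vectors $Ve_j-e_j$ are bounded in the finite-dimensional space
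$H\subset\ell^1$. Therefore the functions $v_j=\sum_i\langle Ve_j,e_i\rangle u_i$
again form a uniformly bounded orthonormal basis of the centered functions. For
small $\varepsilon>0$ we may thus give $(X,W)$ the positive density
\[
1+\varepsilon\sum_{j\ge1}2^{-j/2}v_j(x)v_j(w)
\]
with respect to the product of two copies of the law of $X$. Both marginals are
uniform, and $E[v_j(X)\mid W]=\varepsilon2^{-j/2}v_j(W)$.

Let $Y=v_1(X)-4v_2(X)$. Constants are fair and are fixed by $K$ and $K^*$, so
they play no role. On centered functions, identifying $v_j$ with $e_j$ turns the
statistical parity operator into the projection of Example~\ref{ex:rough}. That
example then applies with $\alpha=\varepsilon^22^{-m}$.
\end{example}

\begin{example}[A fairness operator without closed range]\label{ex:range}
On $\ell^2$, let $F=A^2$ and $\pd=Ag$. Then $B=A^4$, $\cN=\{0\}$ and $\pk=0$.
Conditions [A1]--[A6] and [B2] hold with $\beta=\gamma=2$. Take $U_n=0$,
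$\rho=1/\alpha=8^m$ and $\delta_n=\alpha^{-3}$. The $m$-th coordinate of $\est$
is
\[
\frac{4^{-m}/m}{8^{-m}+2^{-m}+8^m16^{-m}}\ge\frac{2^{-m}}{3m}.
\]
The squared error is thus at least $4^{-m}/(9m^2)$, whereas \eqref{eq:claim}
predicts $O(64^{-m})$.
\end{example}

\section{Conclusions}

Under [A1]--[A4], a fairness penalty with closed range makes the estimator behave
like the ordinary Tikhonov approximation of the fair solution $\pk$. This follows
from identity \eqref{eq:identity} and inequalities \eqref{eq:noise} and
\eqref{eq:J}. The rate announced in \cite{cfl} then holds exactly when $\pk$ is
smooth enough, which the assumptions printed there do not guarantee.

Two questions are left open. For operators without closed range, our criterion
assumes the uniform bound used in \cite{cfl}, and we have not determined when
that bound holds. Also, as in the original theorem, $K$ and $F$ are known, and
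estimating them would add further error terms.

\end{document}
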